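# Conjugate Convex Functions, State Constraints, and the Maximal Principle: Exact Conditions on the State Cost for an Absolutely Continuous Adjoint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear ordinary differential equations with a convex cost criterion, we determine the state costs for which, under Slater's condition, optimality is always equivalent to the Maximal Principle with an absolutely continuous adjoint. The state cost is a fixed convex function of an affine output, up to a locally Lipschitz perturbation, and its effective domain has interior points. Let $\kappa(\rho)$ be one plus its least slope within distance $\rho$ of a boundary point. For data sufficiently smooth in time, with bounded controls or a superlinear control cost, the necessary and sufficient condition is $\int_0^1\kappa(\rho^2)\,d\rho=\infty$ at every boundary point. For continuous coefficients, measurable costs and controls in $L^r$, it is $\int_0^1\kappa(\rho)^{1-1/r}d\rho=\infty$. No differentiability in the state or control and no rank condition are required. Applications to smooth control costs and to existence of optimal controls are given.

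## 1. INTRODUCTION

Duality theory reduces a convex control problem to an adjoint equation and a pointwise maximization. Heins and Mitter [1, Theorem 4.4], using the theory of Rockafellar [2], stated such a Maximal Principle, with an absolutely continuous adjoint, for linear systems with convex state and control constraints. They assumed that some response is interior to the constraint set in $L^p$. For $p<\infty$ this forces the state constraint to be vacuous at almost every time. For $p=\infty$ it is Slater's condition, but then the conclusion can fail, because $L^1$ is not the norm dual of $L^\infty$.

Rockafellar [3] showed that in general one must admit adjoints of bounded variation; see also Pennanen and Perkkiö [4]. Absolute continuity has since been recovered in two ways. Hager [5], Galbraith and Vinter [6] and Frankowska [7] use smoothness together with conditions saying that the control acts on the constraint at first order. For $\dot x=u$ with quadratic control cost there is also the theory of Brezis [8].

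The second way is to let the state cost tend to infinity at the boundary of the constraint set. Schiela [9], Malisani, Chaplais and Petit [10] and Malisani [11] prove that suitable barriers keep optimal responses in the interior. These results give sufficient conditions. They do not identify the state costs for which the theorem of [1] is true.

This paper has three aims:

(i) To identify these costs for continuous coefficients, measurable control costs and controls in $L^r$, $1\le r\le\infty$, when the constraint sets are affine preimages of a fixed convex set with interior points (Theorem 4.1). The sufficiency proof is a form of the barrier argument.

(ii) To identify them for data smooth in time, with bounded controls or a superlinear control cost (Theorem 4.5). This is the principal result. The state cost need not be a barrier, and the constraint set may be closed. For example, $-z^\gamma$ on $[0,\infty[$, $0<\gamma<1$, qualifies exactly when $\gamma\le1/2$. For an arbitrary convex state cost, the theorem determines the boundary points that can carry a singular multiplier.

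(iii) To apply the same estimates to smooth control costs and, by duality, to existence for control costs of linear growth, under endpoint conditions and without state constraints (Theorems 4.6 and 5.1).

The criteria in (i) and (ii) are necessary for the principle to hold in *all* problems of the class. An individual problem may satisfy it for other reasons.

Both thresholds have analogues, through conjugation, in variational problems of linear growth. Beck, Bulíček and Maringová [12] characterize Lipschitz solvability for a class of radial integrands by blow-up of the conjugate. The area integrand, whose conjugate is $-(1-|z|^2)^{1/2}$, is the borderline for Sobolev regularity [13, 14]. One-dimensional minimizers with jumps appear in [15, 16], and our counterexamples are of that kind. The tool for (ii) is an inequality between the defects in the subgradient inequalities at two times, which leads to a Hardy-type estimate at every interior time.

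## 2. CONVEX FUNCTIONS NEAR THE BOUNDARY OF THE EFFECTIVE DOMAIN

Throughout, $k_0$ is a l.s.c. proper convex function on $R^N$ whose effective domain $G$ has non-empty interior. The indicator function of a set $X$ is $\psi_X$.

*Definition 2.1.* For $a\in\operatorname{bd}G$ and $\rho>0$ let
$$\kappa_a(\rho)=1+\inf\{|y| : y\in\partial k_0(z),\ |z-a|\le\rho\}.$$
This function is finite and non-increasing. For $1\le r\le\infty$ put
$$\Sigma_r(k_0)=\Big\{a\in\operatorname{bd}G:\int_0^1\kappa_a(\rho)^{1-1/r}d\rho<\infty\Big\},$$
$$\Sigma(k_0)=\Big\{a\in\operatorname{bd}G:\int_0^1\kappa_a(\rho^2)\,d\rho<\infty\Big\}.$$

Thus $\Sigma\subseteq\Sigma_\infty\subseteq\Sigma_r\subseteq\Sigma_1=\operatorname{bd}G$. The next lemma shows that $\kappa_a$ can be estimated along a single segment.

LEMMA 2.2. *Let $a\in\operatorname{bd}G$ and $a+w\in\operatorname{int}G$. There are $c,K>0$ such that, for $0<\theta\le1$,*
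$$|y_\theta|\le K\kappa_a(c\theta)\qquad\forall y_\theta\in\partial k_0(a+\theta w),\tag{2.1}$$
*and, if $a\in G$,*
$$\kappa_a(|w|\theta)\le K\big(1+\theta^{-1}[k_0(a)-k_0(a+\theta w)]^+\big).\tag{2.2}$$
*Moreover $\Sigma_\infty(k_0)=G\cap\operatorname{bd}G$.*

*Proof.* Choose $c$ so that the closed ball of radius $2c$ about $a+w$ lies in $\operatorname{int}G$. Subgradients are bounded on this ball. For $|e|\le2c$ and $y'\in\partial k_0(a+w+e)$, monotonicity gives $\langle y'-y_\theta,(1-\theta)w+e\rangle\ge0$. Taking $e$ in the direction of $y_\theta$, we obtain a constant $L$ with
$$2c|y_\theta|\le L+\langle-y_\theta,w\rangle^+.\tag{2.3}$$
Since $\theta\langle-y_\theta,w\rangle\le k_0(a)-k_0(a+\theta w)$, this proves (2.2).

If $|e|\le c$ and $y\in\partial k_0(a-\theta e)$, then $\langle y_\theta-y,w+e\rangle\ge0$. Hence $\langle-y_\theta,w\rangle^+\le c|y_\theta|+(|w|+c)|y|$, and (2.3) gives (2.1).

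Finally, $\langle y_\theta,w\rangle$ is almost everywhere the derivative of the convex function $\theta\mapsto k_0(a+\theta w)$. By lower semi-continuity, this derivative is summable on $]0,1]$ exactly when $a\in G$. By (2.1) and (2.3), it is summable exactly when $a\in\Sigma_\infty$. ||

*Example 1.* Let $\operatorname{int}G=\,]0,\infty[$.

- For $k_0=z^{-\gamma}$, $\gamma>0$, the set $\Sigma_r$ is empty exactly when $(1+\gamma)(1-1/r)\ge1$.
- For $k_0=-\log z$, it is empty exactly when $r=\infty$.
- For $k_0=-z^\gamma$, $0<\gamma<1$, no $\Sigma_r$ is empty, but $\Sigma$ is empty exactly when $\gamma\le1/2$.
- For $k_0=z\log z$, we have $\Sigma=\{0\}$.

*Example 2.* Let $G\ne R^N$ be any closed convex set with interior points, and let $k_0=-\operatorname{dist}(\cdot,\operatorname{bd}G)^{1/2}$ on $G$. Comparison with a nearest boundary point gives $\kappa_a(\rho)\ge\rho^{-1/2}$. Hence $\Sigma$ is empty, whereas $\Sigma_\infty=\operatorname{bd}G$.

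## 3. DUALITY THEORY FOR STATE-CONSTRAINED LINEAR PROCESSES

### 3.1. Formulation of the Problem

A pair $(u,\xi)\in L^r[0,T;R^m]\oplus R^n$ determines a response $x$ and an output $z$ by
$$\dot x=A(t)x+B(t)u,\qquad x(0)=\xi,\qquad z(t)=C(t)x(t)+d(t)\in R^N.$$
Problem (OC) is to minimize
$$H(u,\xi)=l_0(\xi)+l_1(x(T))+\int_0^T[h(t,u(t))+k(t,z(t))]\,dt.$$
The case $z=x$ is that of [1]. We assume the following.

(H1) $A,B$ are continuous, and $C,d$ are continuously differentiable.

(H2) $h(t,v)$ is measurable in $t$ and l.s.c. proper convex in $v$, with effective domain $\Omega$ independent of $t$. It has a minorant $\langle v^*(t),v\rangle-c_0(t)$ with $c_0\in L^1$ and $v^*\in L^{r'}$, $1/r+1/r'=1$.

(H3) $k(t,z)=k_0(z)+k_1(t,z)$ is convex in $z$. The function $k_1$ is finite and summable in $t$, and on each bounded set it is Lipschitz in $z$ with a summable constant $\ell(t)$.

(H4) $l_0,l_1$ are l.s.c. proper convex functions, finite only at states whose output, at time $0$ and $T$ respectively, lies in $\bar G$.

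The integrands are normal [17], so $H$ is well defined with values in $]-\infty,\infty]$. A pair is *admissible* if $H<\infty$, and *optimal* if it is admissible and minimizes $H$. An admissible output lies in $\bar G$ at all times, so the last part of (H4) is only a normalization. Slater's condition is:

(S) Some admissible pair has $z(t)\in\operatorname{int}G$ on $[0,T]$ and $x(T)\in\operatorname{int}\operatorname{dom}l_1$.

### 3.2. Multipliers (Rockafellar)

*Definition 3.1.* Let $\lambda$ be a finite $R^N$-valued measure on $]0,T[$. Write $d\lambda=y\,dt+\nu\,d\mu$, where $\mu\ge0$ is singular and $|\nu|=1$. Let $\eta$ be right continuous, of bounded variation, and continuous at $T$. Then $(\eta,\lambda)$ is a *multiplier* for an admissible pair if
$$d\eta=-A^*\eta\,dt+C^*d\lambda,\qquad \eta(0)\in\partial l_0(\xi),\qquad-\eta(T)\in\partial l_1(x(T)),\tag{3.1}$$
$$y(t)\in\partial k(t,z(t))\ \text{ a.e.},\qquad \nu(t)\text{ is normal to }\bar G\text{ at }z(t)\ \ \mu\text{-a.e.},\tag{3.2}$$
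$$q(t):=B^*(t)\eta(t)\in\partial h(t,u(t))\ \text{ a.e.}\tag{3.3}$$

Condition (3.3) says that $u(t)$ maximizes $\langle B(t)v,\eta(t)\rangle-h(t,v)$ over $\Omega$. We say that *the Maximal Principle holds* for (OC) if an admissible pair is optimal exactly when it has a multiplier with $\mu=0$. For $z=x$ this is the conclusion of [1, Theorem 4.4].

We use the Fenchel–Rockafellar theorem [2] in the following form. Let $f,g$ be proper convex functions on Banach spaces and let $\Lambda$ be a continuous affine map. If $g$ is finite and continuous at a point of $\Lambda(\operatorname{dom}f)$, and the left side below is finite, then
$$\inf(f+g\circ\Lambda)=\max_\omega\big\{\inf\,(f+\langle\omega,\Lambda\,\cdot\rangle)-g^*(\omega)\big\}.\tag{3.4}$$

The next result is essentially in [3, 17]. We include a proof because the endpoint conditions matter later.

THEOREM 3.2. *An admissible pair with a multiplier is optimal. Under* (S), *every optimal pair has a multiplier.*

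*Proof.* Let $\Delta$ denote differences between two pairs. Integration by parts in the equation of (3.1) gives
$$\int_{]0,T[}\langle\Delta z,d\lambda\rangle+\int_0^T\langle q,\Delta u\rangle dt+\langle\eta(0),\Delta\xi\rangle-\langle\eta(T),\Delta x(T)\rangle=0.\tag{3.5}$$
Adding the subgradient inequalities now gives $\Delta H\ge-\int\langle\Delta z,\nu\rangle d\mu\ge0$ for every admissible competitor.

For the converse, put $f(u,\xi)=l_0(\xi)+\int h(t,u)\,dt$ and $\Lambda(u,\xi)=(z,x(T))$. Put $g=I_k\oplus l_1$, where $I_k(z)=\int k(t,z)\,dt$ on the continuous functions. By (S), formula (3.4) applies. It yields $\omega=(\lambda,\pi)$, with $\lambda$ a measure on $[0,T]$, such that $\lambda\in\partial I_k(z)$, $\pi\in\partial l_1(x(T))$, and the optimal pair minimizes $f+\langle\omega,\Lambda\,\cdot\rangle$.

Test the first inclusion with $z+\zeta(a-z)$, where $a\in\operatorname{int}G$ and $\zeta$ is continuous with $0\le\zeta\le1$. Convexity gives the inequality of measures
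$$\langle a-z(t),d\lambda\rangle\le[k(t,a)-k(t,z(t))]\,dt.$$
Separate the absolutely continuous and singular parts, and let $a$ run through a countable dense set. The resulting inequalities extend to $\operatorname{int}G$ by continuity and to $G$ along segments. This proves (3.2), and shows that the endpoint atoms $\lambda_0,\lambda_T$ are normal to $\bar G$.

Solve the equation in (3.1) on $]0,T[$ with $-\eta(T)=\pi+C^*(T)\lambda_T$. By (3.5), the optimal pair minimizes
$$f(u,\xi)-\langle\eta(0)-C^*(0)\lambda_0,\xi\rangle-\int_0^T\langle q,u\rangle dt.$$
Thus $\eta(0)-C^*(0)\lambda_0\in\partial l_0(\xi)$. By (H4), the vectors $C^*(0)\lambda_0$ and $C^*(T)\lambda_T$ are normal to the domains of $l_0$ and $l_1$. Both inclusions in (3.1) follow.

Finally replace $u$ by a constant $v$ on any measurable set where $h(\cdot,v)$ is bounded. Letting $v$ run through a countable dense subset of $\operatorname{ri}\Omega$ gives (3.3) in the same way. ||

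## 4. THE MAXIMAL PRINCIPLE WITH AN ABSOLUTELY CONTINUOUS ADJOINT

### 4.1. Processes with Measurable Costs

THEOREM 4.1. *Fix $k_0$ and $1\le r\le\infty$.*

(a) *If an admissible pair has a multiplier, then $z(t)\in\operatorname{int}G\cup\Sigma_r(k_0)$ for all $t\in[0,T]$.*

(b) *For each $a\in\Sigma_r(k_0)$ there is a problem with $\dot x=u$, $z=x$ and $k=k_0$, satisfying* (S), *with an optimal pair all of whose multipliers have an atom at a time when $z=a$.*

*Consequently the Maximal Principle holds for all problems* (OC) *satisfying* (S) *if and only if $\Sigma_r(k_0)$ is empty. For $r=\infty$ this means that $G$ is open.*

*Proof.* (a) Let $\ell$ correspond to a bounded neighborhood of the range of $z$. For almost every $t$, the point $z(t)$ is a local minimum of the convex function $k_0+\ell(t)|\cdot-z(t)|-\langle y(t),\cdot\rangle$. Hence $\partial k_0(z(t))$ contains a vector within $\ell(t)$ of $y(t)$.

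Suppose $a=z(\tau)\in\operatorname{bd}G$ with $\tau<T$; the case $\tau=T$ is symmetric. Put $\rho(t)=\int_\tau^t(1+|\dot z|)\,ds$. Then $\kappa_a(\rho(t))\le1+|y(t)|+\ell(t)$ a.e. A change of variable and Hölder's inequality give
$$\int_0^{\rho(T)}\kappa_a(\rho)^{1-1/r}d\rho\le\big\|1+|y|+\ell\big\|_1^{1-1/r}\,\|\dot\rho\|_r<\infty.$$

(b) Take $w,c,K$ as in Lemma 2.2 and put $\chi(\theta)=\kappa_a(c\theta)$. Define $T$ and $\theta(t)\in[0,1]$ by
$$T=2\int_0^1\chi^{-1/r}d\rho,\qquad|t-T/2|=\int_0^{\theta(t)}\chi^{-1/r}d\rho.$$
Then $\theta$ is absolutely continuous, $|\dot\theta|=\chi(\theta)^{1/r}$ a.e., and $\int_0^T\chi(\theta)\,dt=2\int_0^1\chi^{1-1/r}d\rho<\infty$. In particular $\dot\theta\in L^r$.

Put $\bar z=a+\theta w$. By (2.1), every measurable selection of $\partial k_0(\bar z(t))$ has $L^1$ norm at most $Y=K\int_0^T\chi(\theta)\,dt$. Let $y$ be the selection of least norm, and let $\nu$ be a unit normal to $\bar G$ at $a$. Set
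$$\lambda=y\,dt+(2Y+1)\,\nu\,\delta_{T/2},\qquad p(t)=\lambda(]0,t]).\tag{4.1}$$
Then $p(0)=0$ and $|p(T)|>Y$. With $L=\sup|p|$, choose
$$h(t,v)=L|v-\dot\theta(t)w|,\qquad l_0=\psi_{\bar G},\qquad l_1=\psi_{\bar G}-\langle p(T),\cdot\rangle.$$

The constant response $a+w$ verifies (S). The response $\bar z$ has the multiplier $(p,\lambda)$, so it is optimal. Its endpoints lie in $\operatorname{int}G$, so every multiplier has $\eta(0)=0$ and $\eta(T)=p(T)$. Since $|p(T)|>Y$, every multiplier has $\mu\ne0$. By (3.2), $\mu$ is concentrated at $T/2$.

The last assertion follows from (a), (b), Theorem 3.2 and Lemma 2.2, because there are no unit normals at interior points. ||

### 4.2. Regular Processes

We call (OC) *regular* if it also satisfies the following.

(R1) $A,\dot B,\dot C,\dot d$ are Lipschitz.

(R2) $h(t,v)=h_0(v)+h_1(t,v)$, where $h_0$ is l.s.c. proper convex. The functions $h_1,k_1,\partial_th_1,\partial_tk_1$ are finite and locally Lipschitz in all variables.

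(R3) Either $r=\infty$, or $h(t,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $t$.

Every autonomous problem with bounded $\Omega$ is regular.

For the next three lemmas, fix an admissible pair of a regular problem and a multiplier for it. Condition (S) is not needed. Since $q$ is bounded, (3.3) gives $h(t,u(t))\le\text{const}\cdot(1+|u(t)|)$. By (R3), $u$ is essentially bounded. With $M=CB$ we have
$$\dot z=\alpha+Mu,\qquad dq=\beta\,dt+M^*d\lambda,\tag{4.2}$$
where $\alpha=(\dot C+CA)x+\dot d$ and $\beta=(\dot B^*-B^*A^*)\eta$. The functions $z,\alpha,M$ are Lipschitz, and $\beta$ has bounded variation.

Let $Z\subset\,]0,T[$ be a set of full measure, containing no atom of $\lambda$, on which $u$ is bounded and all the almost-everywhere relations hold. For $t,b\in Z$ and $z(\tau)\in G$, define the non-negative defects
$$D(\tau,t)=k(t,z(\tau))-k(t,z(t))-\langle y(t),z(\tau)-z(t)\rangle,$$
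$$E(t,b)=h(b,u(t))-h(b,u(b))-\langle q(b),u(t)-u(b)\rangle.$$
Put $\varphi(t)=\langle u(t),\beta(t)\rangle-\partial_th_1(t,u(t))$, and
$$F(t)=k(t,z(t))+\int_0^t[\varphi(s)-\partial_tk_1(s,z(s))]\,ds,$$
$$\Gamma(t)=\langle q(t),u(t)\rangle-h(t,u(t))+\int_{]0,t]}\langle\alpha,d\lambda\rangle.$$
Both functions are summable. The function $F$ is defined at every $t$, possibly as $+\infty$, and is l.s.c. The function $\Gamma$ is bounded above on $Z$.

LEMMA 4.2. *There is a finite positive measure $\sigma$ with the following property. If $0<\tau<T$, $z(\tau)\in G$, $b\in Z$, and $J$ is the closed interval with endpoints $\tau,b$ in either order, then*
$$\begin{aligned}\int_J[D(\tau,t)+E(t,b)]\,dt\le{}&\int_J[F(\tau)-F(t)+\Gamma(b)-\Gamma(t)]\,dt\\&+|b-\tau|\int_J|t-\tau|\,d\sigma(t).\end{aligned}\tag{4.3}$$

*Proof.* Integrals over $J$ are unoriented, and integrals $\int_s^b$ are oriented. By (3.2), $\langle z(t)-z(\tau),\nu(t)\rangle\ge0$ $\mu$-a.e. Hence Fubini's theorem gives
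$$\int_J\langle y(t),z(t)-z(\tau)\rangle dt\le\int_J\langle z(t)-z(\tau),d\lambda(t)\rangle=\int_J\Big\langle\dot z(s),\int_s^bd\lambda\Big\rangle ds.\tag{4.4}$$

Let $\sigma_0=|\lambda|+|d\beta|+dt$. Write $\simeq$ for equality up to a fixed multiple of $|b-s|\,|\int_s^bd\sigma_0|$. For $s\in Z$, (4.2) gives
$$\begin{aligned}\Big\langle\dot z(s),\int_s^bd\lambda\Big\rangle&\simeq\int_s^b\langle\alpha(t)+M(t)u(s),d\lambda(t)\rangle\\
&=\int_s^b\langle\alpha,d\lambda\rangle+\langle u(s),q(b)-q(s)\rangle-\int_s^b\langle u(s),\beta(t)\rangle dt\\
&=\Gamma(b)-\Gamma(s)-E(s,b)+\int_s^b[\partial_th_1(t,u(s))-\langle u(s),\beta(t)\rangle]\,dt\\
&\simeq\Gamma(b)-\Gamma(s)-E(s,b)-(b-s)\varphi(s).\end{aligned}$$
After integration over $s\in J$, the error is at most a fixed multiple of $|b-\tau|\int_J|t-\tau|\,d\sigma_0(t)$.

Next, $\int_J(b-s)\varphi(s)\,ds=\int_J\int_\tau^t\varphi(s)\,ds\,dt$. Since $z$ is Lipschitz, (R2) gives
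$$k(t,z(\tau))-k(t,z(t))-\int_\tau^t\varphi\,ds=F(\tau)-F(t)+O(|t-\tau|^2),$$
uniformly in $\tau$ and $t$. Integrate this over $J$ and combine it with (4.4). We obtain (4.3), with $\sigma$ a multiple of $\sigma_0$. ||

The first assertion of the next lemma is a form of the classical conservation law for the Hamiltonian; compare [18].

LEMMA 4.3. *$F-\Gamma$ is constant almost everywhere, and $z(t)\in G$ for every $t$. For each smooth $\zeta\ge0$ with compact support in $]0,T[$,*
$$\int\zeta(\tau)\int_\tau^{\tau+\delta}E(t,\tau+\delta)\,dt\,d\tau=O(\delta^3)\qquad(\delta\downarrow0).\tag{4.5}$$

*Proof.* For small $\delta$ of either sign, (4.3) holds with $b=\tau+\delta$ for almost every $\tau$ in the support of $\zeta$. Multiply by $\zeta(\tau)$ and integrate. The term containing $\sigma$ contributes $O(|\delta|^3)$. The other term on the right contributes
$$|\delta|\int_0^1\!\!\int\big\{F(t)[\zeta(t)-\zeta(t-\theta\delta)]+\Gamma(t)[\zeta(t-\delta)-\zeta(t-\theta\delta)]\big\}\,dt\,d\theta.$$
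By Taylor's formula this equals $\frac12\delta|\delta|\int(F-\Gamma)\dot\zeta\,dt+O(|\delta|^3)$.

The left side is non-negative for both signs of $\delta$. Therefore $\int(F-\Gamma)\dot\zeta\,dt=0$, and (4.5) follows. Every test function is a difference of non-negative ones, so $F-\Gamma$ is constant a.e. Thus $F$ is essentially bounded above. Being l.s.c., it is bounded above everywhere, and so $z(t)\in G$. ||

LEMMA 4.4. *For every $\tau\in\,]0,T[$, the function $D(\tau,t)/(t-\tau)^2$ is summable in a neighborhood of $\tau$.*

*Proof.* By Lemma 4.3 we may shrink $Z$ and replace $\Gamma$ by $F$ in (4.3). Fix $0<\delta_0<\min(\tau,T-\tau)$. On $[0,\delta_0]$ define the absolutely continuous function
$$Q(\delta)=\int_{\tau-\delta}^{\tau+\delta}[F(t)-F(\tau)]\,dt.$$

First apply (4.3) with endpoints $\tau-\delta$ and $\tau+\delta$. For almost every $\delta$ this gives
$$0\le2\delta Q'(\delta)-2Q(\delta)+4\delta^2\|\sigma\|,$$
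that is, $(Q/\delta)'\ge-2\|\sigma\|$. Lower semi-continuity of $F$ gives $\liminf_{\delta\downarrow0}Q(\delta)/\delta\ge0$. Consequently
$$Q(\delta)\ge-2\|\sigma\|\delta^2.\tag{4.6}$$

Now apply (4.3) at $\tau$ with $b=\tau+\delta$ and with $b=\tau-\delta$, and add. For almost every $\delta$,
$$\int_{\tau-\delta}^{\tau+\delta}D(\tau,t)\,dt\le\delta Q'(\delta)-2Q(\delta)+\delta\int_{|t-\tau|\le\delta}|t-\tau|\,d\sigma(t).$$
Divide by $\delta^3$ and integrate over $[\epsilon,\delta_0]$. The terms in $Q$ give $Q(\delta_0)/\delta_0^2-Q(\epsilon)/\epsilon^2$. The last term gives at most $\|\sigma\|$, by Fubini's theorem. Using (4.6) and letting $\epsilon\downarrow0$, we find
$$\frac12\int_{|t-\tau|<\delta_0}D(\tau,t)\Big[\frac1{(t-\tau)^2}-\frac1{\delta_0^2}\Big]dt\le\frac{Q(\delta_0)}{\delta_0^2}+3\|\sigma\|.\qquad||$$

THEOREM 4.5 (Maximal Principle). *Fix $k_0$ and $1\le r\le\infty$.*

(a) *If an admissible pair of a regular problem has a multiplier, then $z(t)\in\operatorname{int}G\cup\Sigma(k_0)$ for $0<t<T$. In particular, $\mu$ is concentrated on the times when $z(t)\in\Sigma(k_0)$.*

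(b) *For each $a\in\Sigma(k_0)$ there is a controllable autonomous problem with compact $\Omega$ and $k=k_0$, satisfying* (S), *with an optimal pair all of whose multipliers have an atom at a time when $z=a$.*

*Consequently the Maximal Principle holds for all regular problems satisfying* (S) *if and only if*
$$\int_0^1\kappa_a(\rho^2)\,d\rho=\infty\qquad\forall a\in\operatorname{bd}G.\tag{4.7}$$
*In that case every optimal output of such a problem lies in $\operatorname{int}G$ for $0<t<T$, and every adjoint is absolutely continuous on $[0,T]$.*

*Proof.* (a) Let $a=z(\tau)\in\operatorname{bd}G$ with $0<\tau<T$. By Lemma 4.3, $a\in G$. Choose $w$ with $a+w\in\operatorname{int}G$. For $t=\tau+s\in Z$, the subgradient inequality at $z(t)$ reads
$$k(t,a+s^2w)\ge k(t,a)-D(\tau,t)+s^2\langle y(t),w\rangle.$$
Hence, for small $s\neq0$,
$$\frac{[k_0(a)-k_0(a+s^2w)]^+}{s^2}\le\frac{D(\tau,t)}{s^2}+|w|\,(|y(t)|+\ell(t)).$$
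The right side is summable near $s=0$ by Lemma 4.4. By (2.2), so is $\kappa_a(|w|s^2)$. Thus $a\in\Sigma(k_0)$.

(b) Use the notation of the proof of Theorem 4.1(b), now with $T=2$ and $\theta(t)=(t-1)^2$. Since $a\in\Sigma(k_0)$, the number $Y$ is finite. Define $\lambda$ and $p$ by (4.1). Consider
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad z=x_1,$$
and put $\eta_1=p$, $\eta_2(t)=-\int_0^tp\,ds$ and $L=\sup|\eta_2|$. Choose
$$h(v)=L|v-2w|\quad\text{on }\Omega=\{|v|\le3|w|\},$$
$$l_0(\xi)=\psi_{\bar G}(\xi_1),\qquad l_1(\xi)=\psi_{\bar G}(\xi_1)-\langle\eta(T),\xi\rangle.$$

The constant response $(a+w,0)$ verifies (S). The control $u=2w$, with output $a+(t-1)^2w$, has the multiplier $(\eta,\lambda)$ and is optimal. The endpoint values of every adjoint are those of $\eta$. Since $|p(T)|>Y$, every multiplier has an atom at $t=1$.

The remaining assertions follow from Theorem 3.2. ||

*Remark.* Condition (4.7) remains necessary if only problems with $z=x$ are allowed. In (b), use $\dot x=(t-1)u$, $\eta=p$ and $L=\sup|p|$.

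### 4.3. An Application to Smooth Control Costs

The indicator of a closed convex set violates (4.7) at every boundary point. For such costs the defect $E$ gives further information. The next theorem provides a first-order condition of the kind used in [5–8], for an arbitrary $k_0$.

THEOREM 4.6. *Let* (OC) *be regular and let $W$ be a subspace of $R^m$. Suppose that for each bounded subset of $\Omega$ there is an $L$ such that*
$$h(t,v+e)+h(t,v-e)-2h(t,v)\le L|e|^2$$
*for all $t$, all $v$ in that subset, and all $e\in W$ with $|e|\le1$. Then every multiplier satisfies*
$$z(t)\in\Sigma(k_0),\qquad\nu(t)\perp C(t)B(t)W\qquad\mu\text{-a.e.}$$
*Under* (S), *the Maximal Principle therefore holds if no unit normal at a point of $\Sigma(k_0)$ is orthogonal to $C(t)B(t)W$ for any $t$.*

*Proof.* Let $t,b\in Z$ and $e\in W$ with $|e|\le1$. The hypothesis and (3.3) give
$$h(t,u(t)+e)-h(t,u(t))\le\langle q(t),e\rangle+L|e|^2.$$
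The subgradient inequality at time $b$ gives
$$h(b,u(t)+e)-h(b,u(t))\ge\langle q(b),e\rangle-E(t,b).$$
By (R2), the two left sides differ by $O(|b-t||e|)$. Let $P$ be the orthogonal projection on $W$, and take $e=\epsilon P(q(b)-q(t))$ with $\epsilon>0$ small and fixed. We obtain
$$|P(q(b)-q(t))|^2\le\text{const}\cdot\big(E(t,b)+|b-t|^2\big).$$

By (4.5) and the Schwarz inequality, the functions
$$\tau\mapsto2\delta^{-2}\int_\tau^{\tau+\delta}P(q(\tau+\delta)-q(t))\,dt$$
remain bounded in $L^2$ on compact subintervals as $\delta\downarrow0$. They converge in distributions to the derivative of $Pq$, which therefore has no singular part. By (4.2), $PM^*\nu=0$ $\mu$-a.e. Theorems 4.5(a) and 3.2 complete the proof. ||

### 4.4. Examples Concerning the Regularity Hypotheses

Let $k=k_0=-2\sqrt z$ on $[0,\infty[$, so that (4.7) holds, and let $z=x$. On the time interval $[-1,1]$, with $0<\epsilon<1$, put
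$$\bar x(t)=|t|^{2-\epsilon},\qquad\eta(t)=-\operatorname{sgn}(t)\big(1+2\epsilon^{-1}|t|^{\epsilon/2}\big)\quad(t\ne0).$$
Then $\dot\eta=k_0'(\bar x)$ for $t\ne0$, and the jump of $\eta$ at $0$ is normal to $G$. Choose $l_0,l_1$ linear on $G$, with slopes $\eta(-1)$ and $-\eta(1)$. In both examples below, (S) holds and $\bar x$ is optimal, with $\eta$ as its only adjoint.

*Example 3.* Take $\dot x=B(t)u$ with $B=d\bar x/dt$, and $u=1$. Let $h(v)=L|v-1|$ on $[-2,2]$, where $L=\sup|B\eta|$. This shows that Hölder continuity of $B$, with any exponent less than one, cannot replace (R1).

*Example 4.* Let $r<\infty$ and $\epsilon r<1$. Take $\dot x=tu$ and $u=(2-\epsilon)|t|^{-\epsilon}\in L^r$. Then $q=t\eta$ is a bounded continuous increasing function of $u$. Hence $q=h'(u)$ for a Lipschitz convex function $h$ on $R$. This shows that (R3) cannot be omitted.

We do not determine the exact criterion for degrees of smoothness in time between (H1) and (R1).

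## 5. EXISTENCE THEOREM FOR OPTIMAL CONTROL

Corollary 4.2 of [1] gives existence without state constraints when $\Omega$ is bounded. Applying Theorem 4.5 to the dual problem covers some unbounded $\Omega$ with $h$ of only linear growth, under additional conditions at the endpoints.

THEOREM 5.1. *Let $r=1$, and assume* (R1) *and* (S). *Assume also:*

(i) *$h$ and $k$ are independent of $t$, and $k$ is finite everywhere;*

(ii) *$k$ and $l_0$ are bounded below, and $h$ and $l_1$ tend to $+\infty$ at infinity;*

(iii) *$B^*(0)\operatorname{dom}l_0^*$ and $-B^*(T)\operatorname{dom}l_1^*$ lie in the closure of $\operatorname{dom}h^*$;*

(iv) *$\Sigma(h^*)$ is empty.*

*Then* (OC) *has an optimal pair whose control is essentially bounded on compact subintervals of $]0,T[$.*

*Proof.* The infimum is finite by (ii) and (S). Since $k$ is finite, $I_k^*(\lambda)$ equals $\int k^*(y)\,dt$ if $\lambda=y\,dt$, and $+\infty$ otherwise [17, II, Theorem 5]. By (3.4) and integration by parts, the minimum is therefore attained in the dual problem
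$$\text{minimize}\quad l_0^*(\eta(0))+l_1^*(-\eta(T))+\int_0^T[k^*(y)-\langle d,y\rangle+h^*(B^*\eta)]\,dt,$$
$$\dot\eta=-A^*\eta+C^*y,\qquad y\in L^1.$$

This is a problem (OC) with control $y$, output $B^*\eta$ and state cost $h^*$. It is regular, because $k^*$ is superlinear, and (iii) is its hypothesis (H4). By (ii), $k^*(0)$ and $l_0^*(0)$ are finite, and $0$ is interior to the domains of $h^*$ and $l_1^*$. Thus $y=0$, $\eta=0$ verifies (S).

Theorem 4.5 now supplies an absolutely continuous $x$ and a summable $u$ such that
$$\dot x=Ax+Bu,\qquad u\in\partial h^*(B^*\eta),\qquad Cx+d\in\partial k^*(y),$$
$$x(0)\in\partial l_0^*(\eta(0)),\qquad x(T)\in\partial l_1^*(-\eta(T)).$$
The Fenchel equalities show that $(u,x(0))$ is admissible and has the multiplier $(\eta,y\,dt)$. It is therefore optimal. Finally, $B^*\eta$ is continuous and lies in $\operatorname{int}\operatorname{dom}h^*$ on $]0,T[$, so $u$ is locally bounded there. ||

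*Remark.* Condition (iv) holds for $h(v)=(1+|v|^2)^{1/2}$, although $\operatorname{dom}h^*$ is the closed unit ball. Condition (iii) rules out profitable impulses at the endpoints. For this $h$ it holds when $l_0$ and $l_1$ have Lipschitz constants at most $1/\max_t\|B(t)\|$.

## REFERENCES

1. W. Heins and S. K. Mitter, Conjugate convex functions, duality, and optimal control problems I: Systems governed by ordinary differential equations, *Information Sci.*, **2** (1970), 211–243.
2. R. T. Rockafellar, Duality and stability in extremum problems involving convex functions, *Pacific J. Math.*, **21** (1967), 167–187.
3. R. T. Rockafellar, State constraints in convex control problems of Bolza, *SIAM J. Control*, **10** (1972), 691–715.
4. T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, *SIAM J. Control Optim.*, **52** (2014), 1481–1498.
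5. W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.*, **17** (1979), 321–338.
6. G. N. Galbraith and R. B. Vinter, Lipschitz continuity of optimal controls for state constrained problems, *SIAM J. Control Optim.*, **42** (2003), 1727–1744.
7. H. Frankowska, Regularity of minimizers and of adjoint states in optimal control under state constraints, *J. Convex Anal.*, **13** (2006), 299–328.
8. H. Brezis, Équations d'évolution du second ordre associées à des opérateurs monotones, *Israel J. Math.*, **12** (1972), 51–60.
9. A. Schiela, Barrier methods for optimal control problems with state constraints, *SIAM J. Optim.*, **20** (2009), 1002–1031.
10. P. Malisani, F. Chaplais, and N. Petit, An interior penalty method for optimal control problems with state and input constraints of nonlinear systems, *Optimal Control Appl. Methods*, **37** (2016), 3–33.
11. P. Malisani, Interior point methods in optimal control, *ESAIM Control Optim. Calc. Var.*, **30** (2024), Article 59.
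12. L. Beck, M. Bulíček, and E. Maringová, Globally Lipschitz minimizers for variational problems with linear growth, *ESAIM Control Optim. Calc. Var.*, **24** (2018), 1395–1413.
13. M. Bildhauer, A priori gradient estimates for bounded generalized solutions of a class of variational problems with linear growth, *J. Convex Anal.*, **9** (2002), 117–138.
14. F. Gmeineder, The sharp ellipticity threshold for $W^{1,1}$-regularity, arXiv:2609.29826, 2026.
15. M. Giaquinta, G. Modica, and J. Souček, Functionals with linear growth in the calculus of variations I, II, *Comment. Math. Univ. Carolin.*, **20** (1979), 143–172.
16. L. Fußangel, B. Priyasad, and P. Stephan, On the singular set of BV minimizers for non-autonomous functionals, arXiv:2412.14997, 2024.
17. R. T. Rockafellar, Integrals which are convex functionals, *Pacific J. Math.*, **24** (1968), 525–539; II, **39** (1971), 439–469.
18. R. T. Rockafellar, Generalized Hamiltonian equations for convex problems of Lagrange, *Pacific J. Math.*, **33** (1970), 411–427.
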